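# Rank-k Bilinear Games: Tight Oracle Bounds for Approximation and a Dichotomy for Low Rank Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank of a bilinear game $(A,B)$ is $\mathrm{rank}(A+B)$. Games of fixed rank $k$ have an FPTAS whose running time grows as $\epsilon^{-k/2}$. We determine the optimal exponent when the strategy polytopes are accessed through linear optimization oracles, and give conditional lower bounds for explicit games. We also classify the exact problem by the ranks of $A$ and $B$.

- For fixed $k\ge1$, an $\epsilon$-approximate Nash equilibrium can be computed in time $\epsilon^{-(k-1)/2}\,\mathrm{poly}(\mathcal L,\log\frac1\epsilon)$, where $\mathcal L$ is the input length. For $k\ge2$, every randomized algorithm needs $\Omega(\epsilon^{-(k-1)/2})$ oracle calls. A smaller exponent for explicit bimatrix games would solve $k$-dimensional Sperner instances given by Boolean formulas faster than their query complexity.
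- If the equilibrium must also have nearly optimal welfare, the optimal exponent is $k/2$. This holds in the oracle model, and for explicit bimatrix games under the Strong Exponential Time Hypothesis.
- Over arbitrary explicit polytopes, an exact equilibrium can be computed in polynomial time if one payoff matrix has rank at most one, or both have rank at most two. For every other pair of rank bounds the problem is PPAD-hard, even when one player has three pure strategies.

## 1 Introduction

Computing a Nash equilibrium (NE) of a two-player game is PPAD-complete, and so is approximating one to inverse polynomial accuracy [9, 12]. Zero-sum games, in contrast, are linear programs. Kannan and Theobald [17] connected the two extremes by ordering bimatrix games $(A,B)$ according to $\mathrm{rank}(A+B)$. They gave a fully polynomial time approximation scheme (FPTAS) for every fixed rank, and Adsul et al. [1] solved rank-1 games exactly in polynomial time.

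Many games have exponentially many pure strategies but a compact description by polytopes, as in the sequence form of an extensive-form game [18]. Garg, Jiang and Mehta [13] called these *bilinear games* and extended both algorithms to them. They also extended the low rank algorithm of Lipton et al. [20] to games in which just one of $A$ and $B$ has constant rank. That extension assumes that the polytopes are defined by a constant number of equations.

The additive schemes of [13, 17] rest on the quadratic programming method of Vavasis [26], which solves on the order of $\epsilon^{-k/2}$ convex programs for fixed rank $k$. The same method has recently been applied to Blotto games [24]. Alon et al. [3] handled growing $k$ with a net of size $O(1/\epsilon)^k$. On the negative side, Mehta [22] proved that exact NE computation is PPAD-hard at rank 3, and hardness at rank 2 has been announced by Chen and Paparas (see [2]).

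Two questions about the hierarchy remain. First, how much does each additional unit of rank cost? The known hardness results do not determine the exponent of $1/\epsilon$, and the FPTAS is already far from optimal at rank 1. Second, does a low rank payoff matrix make a game easy over arbitrary polytopes?

**Our Contribution.** In Section 3, we lower the exponent from $k/2$ to $(k-1)/2$ for every fixed $k$. At $k=1$ the running time becomes polynomial in $\log(1/\epsilon)$. We also give an algorithm with running time $O(1/\epsilon)^{k/2}$, up to a polynomial factor, for growing $k$. It returns an approximate equilibrium of nearly optimal welfare.

In Section 4, we show that both exponents are optimal in the oracle model, even if one player has only $k+1$ pure strategies. Thus, in this model, each unit of rank costs a factor $\epsilon^{-1/2}$, up to logarithms. We then realize the hard instances as bimatrix games of rank $k$ with payoffs in $[-1,1]$. For the welfare problem this gives a tight bound under the Strong Exponential Time Hypothesis (SETH). For finding an arbitrary equilibrium, the explicit bound rests on a less standard hypothesis: Sperner instances given by formulas cannot be solved polynomially faster than their query complexity.

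In Section 5, we answer the second question for every pair of rank bounds. In particular, the assumption on the number of equations in [13] cannot be dropped unless PPAD can be solved in polynomial time.

| **Problem** | **Earlier** | **This paper** |
|---|---|---|
| Approximate NE, fixed rank $k\ge2$ | Exponent $k/2$ [13, 17, 26] | Exponent $(k-1)/2$, optimal in the oracle model |
| Nearly optimal welfare, fixed rank $k\ge1$ | Exponent $k/2$ by the method of [26] | Optimal in the oracle model and under SETH |
| Exact NE, low rank $A$ or $B$ | Polynomial with constantly many equations [13] | Dichotomy for arbitrary polytopes |

Several ingredients come from earlier work. The connection between rank and low-dimensional fixed points appears in [1, 22]. Our algorithm uses a parametrization in the style of Minty [23], vector labels [25], and bisection by a boundary count [7, 15]. Games in which one player predicts the other were used to encode fixed points in [5, 21]. Our linear description of the squared distance uses the folding idea of [6, 27].

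## 2 Bilinear Games and Nash Equilibria

**Notations.** We write $|\cdot|$ for the Euclidean norm and $e_l$ for a unit vector. The symbols $O_k$ and $\Omega_k$ hide factors depending only on $k$. Throughout, $0<\epsilon<1$, and randomized algorithms must succeed with probability at least $2/3$.

A bilinear game consists of rational matrices $A,B$ and nonempty rational polytopes $X,Y$. At a profile $z=(x,y)\in Z=X\times Y$, the payoffs are $x^TAy$ and $x^TBy$. In a bimatrix game, $X$ and $Y$ are simplices. A *rank-$k$ game* has $\mathrm{rank}(A+B)\le k$. For $z'=(x',y')$, put
$$h(z',z)=x'^TAy+x^TBy',\qquad c(z)=h(z,z),\qquad G(z)=\max_{z'\in Z}h(z',z).$$
Here $c$ is the *welfare* and $G$ is convex. The sum of the players' regrets is $\mathrm{gap}(z)=G(z)-c(z)$, which vanishes exactly at the NE. Let $D=\max_Z|c|$.

**Definition 1.** A profile $z$ is an *$\epsilon$-approximate NE* if $\mathrm{gap}(z)\le\epsilon D$. In the *welfare problem* we are also given a number $W$. Whenever some exact NE has welfare at least $W$, we must return an $\epsilon$-approximate NE of welfare at least $W-\epsilon D$.

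This approximation notion is at least as demanding as the additive one in [13, 17]. Our lower bounds use payoffs in $[-1,1]$, where $D\le2$. They hold even if $\epsilon D$ is replaced by $\epsilon$.

In an *explicit* game, the polytopes are given by linear constraints. Slack variables put them in the standard form of [13] without changing any rank. In the *oracle model*, $A$ and $B$ are given, but each polytope is accessed through an oracle that maximizes any linear function over it. Best response queries are a special case. A bound on the bit length of the vertices and of the oracle's answers is also given. We write $\mathcal L$ for the input length, including this bound.

In both models, linear programs over $Z$ can be solved in polynomial time [14]. A convex function with polynomial time values and subgradients can be minimized over $Z$, to additive error $\eta$, in time $\mathrm{poly}(\mathcal L,\log\frac1\eta)$ [14].

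## 3 FPTAS for Rank-k Games

If $D=0$, an exact NE is found by linear programming, so assume $D>0$. We first choose coordinates using a barycentric spanner [4].

**Lemma 1.** *In polynomial time one can find $0<D_0\le D$ and matrices $U,V$ with at most $k$ rows such that, on $Z$,*
$$c(z)=D_0\langle Ux,Vy\rangle,\qquad \|Ux\|_\infty\le2,\qquad \|Vy\|_\infty\le1.$$
*Moreover, $UX$ contains all unit vectors.*

*Proof.* Let $C=A+B$. Find points $x^i\in X$ whose images $(x^i)^TC$ form a basis of the span of $\{x^TC:x\in X\}$. Let $Ux$ be the coordinates of $x^TC$ in this basis. While $\max_X|(Ux)_i|>2$ for some $i$, replace $x^i$ by a maximizer. Each replacement more than doubles the absolute determinant of the basis. The points have bounded bit length, so there are polynomially many replacements. Finally, put $D_0=\max_{i,y}|(x^i)^TCy|$ and $(Vy)_i=(x^i)^TCy/D_0$. ∎

Divide the payoffs by $D_0$, and let $k$ be the number of rows of $U$. Now $1\le D\le2k$. Define the linear maps
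$$s(z)=\tfrac12(Ux+Vy),\qquad d(z)=\tfrac12(Ux-Vy).$$
Then $c=|s|^2-|d|^2$ and $\|s\|_\infty\le3/2$. For a parameter $p\in\mathbb R^k$, let
$$g_p(z)=\max_{z'\in Z}\Big\{h(z',z)+2\langle p-s(z),s(z')\rangle\Big\}-2\langle p,s(z)\rangle+|s(z)|^2+|d(z)|^2 .$$

**Lemma 2.** *The function $g_p$ is convex, and its minimum over $Z$ is zero.*

*Proof.* The expression in braces is affine in $z$, which gives convexity. At $z'=z$ it equals $2\langle p,s(z)\rangle-|s(z)|^2-|d(z)|^2$. Hence $g_p\ge0$, with equality exactly when $z$ is itself a maximizer. Such a $z$ exists by Kakutani's theorem. ∎

For any rational $p$ we can therefore compute $z_p\in Z$ with $g_p(z_p)\le\epsilon/2$. The next lemma shows that averaging these points makes the error quadratic in the spacing of the parameters.

**Lemma 3.** *Let $p_0,\dots,p_k$ lie in a cube of side $\delta$. Let $\lambda$ be a probability vector with $\sum_j\lambda_j(p_j-s(z_{p_j}))=0$. Then $\bar z=\sum_j\lambda_jz_{p_j}$ satisfies $\mathrm{gap}(\bar z)\le\epsilon/2+k\delta^2/4$.*

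*Proof.* Write $s_j=s(z_{p_j})$ and $d_j=d(z_{p_j})$. For every $z'\in Z$,
$$h(z',z_{p_j})+2\langle p_j-s_j,s(z')\rangle\le\tfrac\epsilon2+2\langle p_j,s_j\rangle-|s_j|^2-|d_j|^2\le\tfrac\epsilon2+|p_j|^2-|d_j|^2 .$$
Average with weights $\lambda_j$. The second term on the left cancels, and convexity of $|\cdot|^2$ gives
$$G(\bar z)\le\tfrac\epsilon2+\sum_j\lambda_j|p_j|^2-|d(\bar z)|^2 .$$
Since $s(\bar z)=\bar p:=\sum_j\lambda_jp_j$, subtracting $c(\bar z)$ yields
$$\mathrm{gap}(\bar z)\le\tfrac\epsilon2+\sum_j\lambda_j|p_j-\bar p|^2\le\tfrac\epsilon2+\tfrac{k\delta^2}4 .\qquad∎$$

### 3.1 Algorithm

Let $\delta\le1$ be the largest power of two with $k\delta^2\le2\epsilon$. Divide $[-4,4]^k$ into cubes of side $\delta$, and use the standard triangulation of each cube into $k!$ simplices. Label a grid point $p$ by
$$\xi(p)=\begin{cases}p&\text{on the boundary of }[-4,4]^k,\\ p-s(z_p)&\text{elsewhere.}\end{cases}$$
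Labels are computed when first needed, and then stored.

Let $r=(1,\zeta,\dots,\zeta^{k-1})$, where $\zeta>0$ is so small that $r$ is not in the span of any $k-1$ labels. A $(k-1)$-simplex is a *door* if $r$ is in the cone of its labels. We treat $\zeta$ as infinitesimal. The test is then that the matrix of labels is invertible and the rows of its inverse are lexicographically positive.

- **S₁** Set $Q=[-4,4]^k$.
- **S₂** If $Q$ is a single grid cube, go to S₄. Otherwise halve $Q$ across a longest side.
- **S₃** Count the doors on the boundary of each half. Replace $Q$ by the half with an odd count, and return to S₂.
- **S₄** Find a simplex $p_0,\dots,p_k$ in $Q$ and a probability vector $\lambda$ with $\sum_j\lambda_j\xi(p_j)=0$. Output $\sum_j\lambda_jz_{p_j}$.

**Correctness.** The ray through $r$ meets exactly one boundary simplex of $[-4,4]^k$, so the initial count is one. The counts of the two halves add up, modulo two, to the count of $Q$. Hence the count stays odd, and some simplex of the final cube has an odd number of doors among its facets.

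Suppose the labels of this simplex do not contain zero in their convex hull. Then $\{\lambda\ge0:\sum_j\lambda_j\xi(p_j)=r\}$ is bounded. It is nonempty because there is a door. By the choice of $r$, it is a nondegenerate segment, and each endpoint has exactly one zero coordinate. The endpoints correspond to the doors, so there are exactly two, a contradiction. Thus S₄ succeeds.

If a cube touches the face $p_l=4$, all its labels have $l$th coordinate at least $3/2$. The face $p_l=-4$ is symmetric. Hence the final simplex does not touch the boundary, and Lemma 3 gives a gap of at most $\epsilon\le\epsilon D$.

**Time Complexity.** Let $M=8/\delta=O_k(\epsilon^{-1/2})$. Every $k$ rounds halve all sides of $Q$. The $j$th group of $k$ rounds examines $O_k((M/2^j)^{k-1})$ simplices. The total is $O_k(M^{k-1})$ for $k\ge2$, and $O(\log M)$ for $k=1$.

**Theorem 1.** *For fixed $k\ge1$, an $\epsilon$-approximate NE of a rank-$k$ bilinear game can be computed deterministically in time $\epsilon^{-(k-1)/2}\,\mathrm{poly}(\mathcal L,\log\frac1\epsilon)$, for explicit games and in the oracle model.*

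### 3.2 Equilibria of High Welfare

For the welfare problem we search the whole grid, as Vavasis [26] does. A better choice of coordinates gives a bound that is uniform in $k$. We use the following result.

**Proposition 1** ([11, 19]). *Given a well-bounded, origin-symmetric convex body $K\subset\mathbb R^k$ by an oracle, one can compute in deterministic time $2^{O(k)}$, up to a polynomial factor, a centered ellipsoid $\mathcal E$ with the following property. The body $K$ is covered by $2^{O(k)}$ translates of $\mathcal E$, and its polar $K^\circ$ by $2^{O(k)}$ translates of $\mathcal E^\circ$.*

Dadush and Vempala [11] construct $\mathcal E$ so that each of $K$ and $\mathcal E$ is covered by $2^{O(k)}$ translates of the other. The statement for polars then follows from König and Milman [19].

**Theorem 2.** *There is an absolute constant $C$ such that, for every $k$, the welfare problem for rank-$k$ games can be solved in time $(C/\epsilon)^{k/2}\,\mathrm{poly}(\mathcal L,\log\frac1\epsilon)$, in both models.*

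*Proof.* Suppose first that we know a power of four $D'$ with $D'\le D\le4D'$. Apply Proposition 1 to $K=\mathrm{conv}(UX\cup-UX)$, and write $\mathcal E$ as the image of the unit ball under a matrix $T$. We may take $T$ rational at the cost of a factor $2^{O(k)}$.

Replace $U$ by $\sqrt{D'}\,T^{-1}U$ and $V$ by $T^TV/\sqrt{D'}$. This preserves $c=|s|^2-|d|^2$. Since the original $VY$ lies in $DK^\circ$, the set $s(Z)$ is now covered by $2^{O(k)}$ balls of radius $O(\sqrt{D'})$.

Take a grid of side $\delta$ with $\epsilon D'/2\le k\delta^2\le2\epsilon D'$. By comparing volumes, $O(1/\epsilon)^{k/2}$ of its cubes meet $s(Z)$. They can be listed by graph search and linear programming, because $s(Z)$ is convex. For the center $p$ of each such cube, minimize
$$\max\{G(z),W\}-c(z)+|s(z)-p|^2$$
to accuracy $\epsilon D'/2$. This function is convex, and it bounds both $\mathrm{gap}(z)$ and $W-c(z)$ from above.

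At an NE of welfare at least $W$, and for the nearest center $p$, its value is at most $k\delta^2/4\le\epsilon D'/2$. So one of the programs returns a valid answer. Finally, try all $O(\log 2k)$ candidates for $D'$, each within the stated time limit. Return the point found with the least $\max\{G,W\}-c$. ∎

## 4 Lower Bounds for Rank-k Games

An instance of *$k$-dimensional Sperner* is a coloring $\chi:\{0,\dots,N\}^k\to\{0,\dots,k\}$ satisfying two boundary conditions:

- a point $v$ of color $l\ge1$ has $v_l<N$;
- a point of color $0$ has all coordinates positive.

A solution consists of $k+1$ points of distinct colors, pairwise at $\ell_\infty$ distance at most one. We extend $\chi$ to $\mathbb Z^k$ by clamping each coordinate to $[0,N]$. This preserves the boundary conditions, and solutions clamp to solutions.

**Proposition 2.** *(a) For fixed $k\ge2$, a randomized algorithm needs $\Omega_k(N^{k-1})$ evaluations of $\chi$ to find a solution. (b) For $k=2$, with $N$ in binary and $\chi$ given by a circuit, the problem is PPAD-hard.*

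*Proof.* Part (b) is due to Chen and Deng [8]. Chen and Teng [10] prove the bound in (a) for finding a zero of a map $F:\{1,\dots,N\}^k\to\{0,\pm e_1,\dots,\pm e_k\}$ with two properties: $v+F(v)$ stays in the grid, and points at $\ell_\infty$ distance one never have opposite nonzero values.

Color $v$ by the least $l$ with $v_l=0$, if there is one. Otherwise color it $l$ if $F(v)=e_l$, and $0$ in the remaining cases. Let $v$ be the point of color $0$ in a solution. If $F(v)=-e_l$, then $v_l\ge2$. The neighboring point of color $l$ then has $F$-value $e_l$, which is impossible. Hence $F(v)=0$. ∎

### 4.1 A Forecasting Game

Fix $k$ and put $\tau=1/(4(k+1))$. Let $\delta=2^{-n}$ be the largest power of two with $N\delta\le\tau$. The first player chooses a distribution $x$ over the colors $0,\dots,k$. It encodes the point $p(x)\in[-\frac12,\frac12]^k$ with
$$p_l(x)=x_l/2-\tau\qquad(1\le l\le k).$$

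The second player forecasts this point and names its color. Her strategy $y$ determines, linearly, a distribution $w(y)$ over colors, a mean forecast $f(y)\in\mathbb R^k$, and a number $q(y)$. Her loss at $p$ is
$$\ell(p,y)=q(y)-2\langle p,f(y)\rangle+|p|^2 .$$
The payoffs are
$$a(x,y)=\sum_{l=1}^kx_l(w_l-w_0),\qquad b(x,y)=2\langle p(x),f\rangle-q. \tag{1}$$
Thus the first player wants to match the named color, and the second minimizes her loss. Both payoffs are bilinear because $\sum_ix_i=1$. Their matrices have ranks at most $k$ and $k+1$.

Replacing $a$ by $a'(x,y)=a(x,y)-b(e_0,y)$ changes no regret. It produces a rank-$k$ game, since
$$a'(x,y)+b(x,y)=\sum_{l=1}^kx_l(w_l-w_0+f_l). \tag{2}$$

Let $\ell^*(p)=\min_{v\in\mathbb Z^k}|\delta v-p|^2$. Moving one coordinate of $v$ a step towards $p$ shows that
$$\|\delta v-p\|_\infty>\tfrac34\delta\quad\Longrightarrow\quad|\delta v-p|^2\ge\ell^*(p)+\delta^2/2. \tag{3}$$
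A color is *visible* from $p$ if some $v$ with $\|\delta v-p\|_\infty\le\frac34\delta$ has that color. There are at most $2^k$ such points, and they are pairwise within distance one. If all colors are visible, they contain a solution. Let $\mu(p,y)$ be the total mass that $w(y)$ places on invisible colors.

**Lemma 4.** *Let $0<\gamma\le\delta^2$, and suppose that*
$$\Big(\max_iw_i-\langle x,w\rangle\Big)+\gamma\,\mu(p(x),y)<\frac{\gamma}{2(k+1)} .$$
*Then $x_0>1/(k+1)$, and every color is visible from $p(x)$.*

*Proof.* An invisible color $i$ has $w_i<1/(2(k+1))$, while $\max_jw_j\ge1/(k+1)$. The bound on the first term therefore gives $x_i<\gamma\le\tau$.

A visible color $l\ge1$ has $p_l<N\delta\le\tau$, and so $x_l<4\tau$. Thus $x_l<1/(k+1)$ for every $l\ge1$, and $x_0>1/(k+1)$.

It follows that color $0$ is visible. This forces $p_l>0$, that is $x_l>2\tau$, for all $l\ge1$. So these colors are visible too. ∎

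### 4.2 The Oracle Model

A linear optimization oracle can reward a chosen color. It could therefore search the entire grid for that color in one call. We prevent this by letting the forecaster name a wrong color at a small cost. Let $Y$ be the convex hull of the points
$$(w,f,q)=\Big(e_i,\ \delta v,\ \delta^2|v|^2+\delta^2\,\mathbf 1[i\ne\chi(v)]\Big),\qquad 0\le i\le k,\quad v\in\mathbb Z^k,\ \|\delta v\|_\infty\le1 .$$
The loss of such a point is $|\delta v-p|^2+\delta^2\mathbf 1[i\ne\chi(v)]$. For $\|p\|_\infty\le1/2$, the minimum loss is $\ell^*(p)$, and (3) gives
$$\ell(p,y)\ge\ell^*(p)+\tfrac12\delta^2\mu(p,y)\qquad(y\in Y). \tag{4}$$

**Lemma 5.** *Any linear function can be maximized over $Y$ with at most $2^k$ evaluations of $\chi$.*

*Proof.* At the point indexed by $(i,v)$, the function has the form
$$\alpha_i+\sum_l(\theta v_l^2+\beta_lv_l)+\theta\,\mathbf 1[i\ne\chi(v)].$$
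If $\theta=0$, one evaluation suffices to report a maximizer.

Otherwise, consider the $l$th quadratic on its integer range. At the middle one of three distinct integers, it differs by at least $|\theta|$ from the linear interpolation of the other two values. So at most two integers have values less than $|\theta|$ below its maximum.

Let $\mathcal C$ be the product of these sets. Any $v\notin\mathcal C$ loses at least $|\theta|$ in the sum, and recovers at most $|\theta|$ from the indicator. It therefore suffices to evaluate $\chi$ on $\mathcal C$. ∎

**Theorem 3.** *Fix $k\ge2$. Every randomized algorithm for $\epsilon$-approximate NE of rank-$k$ games makes $\Omega_k(\epsilon^{-(k-1)/2})$ oracle calls in the worst case. This holds even when the payoffs lie in $[-1,1]$, the first player has $k+1$ pure strategies, and $\mathcal L=O_k(\log\frac1\epsilon)$.*

*Proof.* Use the game $(a',b)$ over $Y$. Its payoffs are $O_k(1)$, and its matrices do not depend on $\chi$. By (4), its gap is at least the left side in Lemma 4, with $\gamma=\delta^2/2$. After scaling the payoffs, an $\epsilon$-approximate NE therefore reveals a Sperner solution for some $N=\Omega_k(\epsilon^{-1/2})$. Apply Lemma 5 and Proposition 2(a). ∎

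### 4.3 Explicit Bimatrix Games

We now describe the forecaster with a number of variables polynomial in $\log N$ and in the description of $\chi$.

**Folding.** For $|t|\le1$, set $t_0=t$ and $t_j=|t_{j-1}|-2^{-j}$ for $1\le j\le n$. Let $\sigma_j\in\{\pm1\}$ be the sign of $t_{j-1}$, with zero counted as positive. Then $|t_j|\le2^{-j}$. The number
$$\mathrm{dec}(\sigma)=\sum_{j=1}^n\sigma_1\cdots\sigma_j\,2^{-j}$$
is an odd multiple of $\delta$, at distance $|t_n|$ from $t$. Downward induction gives $|t_j|\le2^{-j}-\delta+|t_n|$, and hence
$$|t_{j-1}|\ge\delta-|t_n|\qquad(1\le j\le n). \tag{5}$$

A *coordinate gadget* has a weight $\pi\ge0$ and variables $\alpha_j,\beta_j\ge0$ for $1\le j\le n$. Define
$$r_{j-1}=\alpha_j-\beta_j,\qquad r_n=0,\qquad \rho_j=\alpha_j+\beta_j-2^{-j}\pi-r_j .$$
Its constraints are $\rho_j=0$, and its loss at $t$ is
$$\Lambda(t)=\sum_j\big(2^{1-j}(\alpha_j+\beta_j)-4^{-j}\pi\big)-2tr_0+t^2\pi .$$

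To represent an odd multiple $r\in(-1,1)$ of $\delta$, take $\pi=1$. Let $\alpha_j,\beta_j$ be the positive and negative parts of the $(j-1)$th fold of $r$. The $n$th fold of $r$ is zero, so the constraints hold. The sum in $\Lambda$ telescopes to $r^2$, giving $\Lambda(t)=(t-r)^2$. By (5), the nonzero member of each pair $\alpha_j,\beta_j$ is at least $\delta$.

**Lemma 6.** *Fix $|t|\le1$. Let $\omega_j=\beta_j$ if $\sigma_j=1$, and $\omega_j=\alpha_j$ otherwise. For all values of the variables,*
$$\Lambda(t)=\pi t_n^2+4\sum_j|t_{j-1}|\,\omega_j-2\sum_jt_j\rho_j .$$

*Proof.* Using $|t_{j-1}|=t_j+2^{-j}$, we have
$$\begin{aligned}t_{j-1}r_{j-1}&=|t_{j-1}|(\alpha_j+\beta_j)-2|t_{j-1}|\omega_j\\&=t_jr_j+2^{-j}(\alpha_j+\beta_j)+2^{-j}t_j\pi+t_j\rho_j-2|t_{j-1}|\omega_j .\end{aligned}$$
Summing over $j$ expresses $tr_0$. Substitute this and $t^2=t_n^2+\sum_j(2^{1-j}t_j+4^{-j})$ into $\Lambda$. ∎

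**Blocks.** Let $\chi$ be given by a circuit of size $m$ with binary AND and OR gates and NOT gates. Let $S\le2^m$ bound the number of leaves when any output is unfolded into a formula.

Create one *block* for each offset $o\in\{0,\delta\}^k$ and color $i$. The block has $k$ coordinate gadgets sharing one weight $\pi$. Its loss is $\sum_l\Lambda_l(p_l-o_l)$.

The block also has a circuit on the signs $\sigma_{lj}$. It tests whether the point $v$ given by $\delta v_l=o_l+\mathrm{dec}(\sigma_l)$ has color $i$. Decoding and clamping have depth $O(\log n)$. So this circuit has size $\mathrm{poly}(m,n)$ and unfolds to at most $S'=S\cdot\mathrm{poly}(n)$ leaves.

Push the negations to the inputs. Give every node $g$ a variable $\varphi_g\ge0$, with these constraints:

- $\delta\varphi_g\le\alpha_{lj}$ for the literal $\sigma_{lj}=1$, and $\delta\varphi_g\le\beta_{lj}$ for its negation;
- $\varphi_g\le\varphi_{g'}$ and $\varphi_g\le\varphi_{g''}$ if $g=g'\wedge g''$;
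- $\varphi_g\le\varphi_{g'}+\varphi_{g''}$ if $g=g'\vee g''$;
- $\pi\le\varphi_g$ at the output.

Pad each block to $m'=\mathrm{poly}(m,n)$ variables besides $\pi$. The forecaster's pure strategies are the pairs (block, $j$) with $0\le j\le m'$. Under a mixed strategy $y$, the weight $\pi$ of a block is its total probability. Its $j$th variable, for $j\ge1$, is $m'$ times the probability of (block, $j$).

Let $w_i(y)$ be the total weight of the blocks of color $i$, and let $\ell(p,y)$ be the sum of the block losses. The weights sum to one, so $\ell$ has the form required in Section 4.1.

Write all constraints as linear inequalities $\psi_u(y)\le0$, splitting each equation in two. Include the trivial constraint $\psi_0=0$. Let $\nu(y)=\max_u\psi_u(y)$ be the largest violation.

Every $v$ with $\|\delta v\|_\infty\le3/4$ has an *honest* strategy. It uses the block of color $\chi(v)$ for which all $\delta v_l-o_l$ are odd multiples of $\delta$. It represents these numbers in the gadgets and sets each $\varphi_g$ to its truth value. All its variables lie in $[0,1]$, so it is a mixed strategy. It has $\nu=0$ and loss $|\delta v-p|^2$.

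**Lemma 7.** *Put $\gamma=\delta^2/(2S')$ and $\Theta=2^{k+1}(k+1)^2$. For every mixed strategy $y$ and every $p$ with $\|p\|_\infty\le1/2$,*
$$\ell(p,y)+\Theta\nu(y)\ge\ell^*(p)+\gamma\mu(p,y). \tag{6}$$

*Proof.* Write $\nu=\nu(y)$ and fix a block $(o,i)$. Fold each $p_l-o_l$, and let $v$ be the point decoded from the resulting signs. Since $\sum_{j\ge1}|t_{lj}|\le1$, Lemma 6 shows that the block's loss is at least
$$\pi|\delta v-p|^2+4\sum_{l,j}|t_{l,j-1}|\,\omega_{lj}-2k\nu .$$
This is always at least $\pi\ell^*(p)-2k\nu$.

Suppose that $i$ is invisible. If $\|\delta v-p\|_\infty>\frac34\delta$, then (3) supplies a further $\pi\delta^2/2\ge\gamma\pi$.

Otherwise $\chi(v)\ne i$, so the block's circuit is false on these signs. By (5), the middle term is at least $\delta\omega$, where $\omega=\max_{l,j}\omega_{lj}$. Every false literal satisfies $\varphi_g+\nu\le R$, where $R=(\omega+\nu)/\delta+\nu$.

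By induction, a false node with $S_g$ leaves satisfies $\varphi_g+\nu\le S_gR$. For an OR gate, add the bounds for its two children. For an AND gate, use a false child and $\nu\le R$. At the output we obtain
$$\pi\le S'R\le S'(\omega+2\nu)/\delta ,$$
and therefore $\delta\omega\ge\gamma\pi-2\nu$.

In every case, the block's loss is at least $\pi\ell^*(p)+\gamma\pi\mathbf 1[i\text{ invisible}]-(2k+2)\nu$. Sum over the $2^k(k+1)$ blocks. ∎

**Theorem 4.** *Fix $k\ge1$. From a Sperner instance as above, one can construct in time $\mathrm{poly}(m,\log N)$ a rank-$k$ bimatrix game with payoffs in $[-1,1]$, together with*
$$\epsilon\ge\frac1{N^2\,S\cdot\mathrm{poly}(m,\log N)},$$
*such that every $\epsilon$-approximate NE yields a solution in polynomial time. Hence an algorithm for rank-$k$ bimatrix games with running time $\epsilon^{-\theta}\mathrm{poly}(\mathcal L,\log\frac1\epsilon)$ solves instances given by formulas in time $N^{2\theta}\mathrm{poly}(m,\log N)$.*

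*Proof.* The rows are pairs $(i,u)$ of a color and a constraint. The columns are the forecaster's pure strategies. The payoffs are
$$a'(e_i,y)+\Theta\psi_u(y)\qquad\text{and}\qquad b(e_i,y)-\Theta\psi_u(y).$$
The penalties cancel in the sum, so (2) shows that the rank is at most $k$.

Let $x$ be the row player's marginal on colors, and let $\bar\psi$ be the expectation of $\psi_u(y)$ under her strategy. Her regret is
$$\max_iw_i-\langle x,w\rangle+\Theta(\nu(y)-\bar\psi).$$
The column player can deviate to the honest strategy of a grid point nearest to $p=p(x)$. Her regret is therefore at least $\ell(p,y)+\Theta\bar\psi-\ell^*(p)$. Adding the two gives
$$\mathrm{gap}\ge\Big(\max_iw_i-\langle x,w\rangle\Big)+\ell(p,y)+\Theta\nu(y)-\ell^*(p). \tag{7}$$

By Lemmas 7 and 4, any gap below $\gamma/(2(k+1))$ yields a solution. All payoffs are $O_k(m')$, so scaling them into $[-1,1]$ gives the stated $\epsilon$. For formulas, $S=O(m)$. ∎

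For $k\ge2$, an exponent $\theta<(k-1)/2$ would thus beat the query bound of Proposition 2(a) on all formulas of size $N^{o(1)}$. Taking $k=2$ and general circuits also proves the announced PPAD-hardness of rank-2 bimatrix games.

### 4.4 Equilibria of High Welfare

SETH [16] implies that, for every $\eta>0$, satisfiability of CNF formulas with $b$ variables and polynomially many clauses cannot be decided in time $2^{(1-\eta)b}\mathrm{poly}(b)$.

**Theorem 5.** *Fix $k\ge1$, and consider the welfare problem for rank-$k$ games with payoffs in $[-1,1]$.*

*(a) Every randomized algorithm needs $\Omega_k(\epsilon^{-k/2})$ oracle calls, even when $\mathcal L=O_k(\log\frac1\epsilon)$.*

*(b) Under SETH, no deterministic algorithm for explicit bimatrix games runs in time $\epsilon^{-k/2+\eta}\,\mathrm{poly}(\mathcal L,\log\frac1\epsilon)$ for a constant $\eta>0$.*

*Proof.* Let $M$ be a power of two, let $N=4M$, and let $T\subseteq\{0,\dots,M-1\}^k$ be a set of marked points. Color $v$ by the least $l$ with $v_l=0$, and by $0$ if there is none. For each $u\in T$, put $v^u=2(u+M\mathbf 1)$ and recolor $v^u+e_l$ with color $l$, for $1\le l\le k$. Any solution whose point of color $0$ is not $\mathbf 1$ contains a recolored point, and so identifies a member of $T$.

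Use the game of Theorem 3 or of Theorem 4, before scaling. Inequalities (6) and (7) hold for both, if in the first we take $\nu=0$ and $\gamma=\delta^2/2$.

*A marked point gives an NE of high welfare.* Let $u\in T$. Choose $x$ so that $p(x)=\delta(v^u+\frac12\mathbf 1)$. Let $y$ mix uniformly the honest forecasts of $v^u,v^u+e_1,\dots,v^u+e_k$.

Then $w$ is uniform, and $y$ minimizes $\ell(p(x),\cdot)+\Theta\nu$. In the oracle game this is already an NE. In the bimatrix game, the minimax theorem gives a distribution over constraints that forms a saddle point with $y$. The row player completes the NE by playing it independently of $x$.

Here $x_l>2\tau$ and $f_l\ge N\delta/2>\tau/4$ for every $l\ge1$. By (2), the welfare exceeds $W=\tau^2/2$.

*The corner solution has low welfare.* Suppose that a profile has gap below $\gamma/(2(k+1))$, and that $\mathbf 1$ is the point of color $0$ in the resulting solution. Then $0<p_l<2\delta$ for every $l$. Lemma 4 and (7) give $w_l-w_0\le\mathrm{gap}/x_0\le\delta$.

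By (7), $\ell(p,y)+\Theta\nu\le(k/4+1)\delta^2$. By (6),
$$0\le\ell(p+\delta e_l,y)+\Theta\nu=\ell(p,y)+\Theta\nu+\delta^2-2\delta(f_l-p_l).$$
Hence $f_l\le(2k+2)\delta$, and the welfare is at most $(2k+3)\delta$. For large $N$ this is below $W/2$.

Consequently, if $T\ne\emptyset$, solving the welfare problem at the accuracy used in Theorem 3 or Theorem 4 finds a member of $T$. Finding a single unknown marked point takes $\Omega(M^k)$ queries. With Lemma 5, this proves (a).

For (b), let $T$ be the set of satisfying assignments of a CNF formula on $b=k\log_2M$ variables. The coloring has formulas of size $\mathrm{poly}(b)$, so $1/\epsilon\le M^2\mathrm{poly}(b)$. Run the supposed algorithm within its time limit and check the resulting assignment. This decides satisfiability in time $2^{(1-2\eta/k)b}\mathrm{poly}(b)$. ∎

## 5 Games with a Low Rank Matrix

We now consider exact NE of explicit games, with bounds on the ranks of $A$ and $B$ separately.

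For an objective that depends affinely on a parameter $t$, each vertex of a polytope has an affine value function. A *breakpoint* is a $t$ at which two distinct value functions agree. Breakpoints have polynomial bit length. So polynomially many bisections produce an interval containing at most one.

If two vertices are optimal at the respective ends of such an interval, then both are optimal at a common point of it. This is the crossing point of their value functions, or any point if the two functions coincide.

**Lemma 8.** *Let $y^0,y^1$ be vertex best responses to $x^0,x^1\in X$. Let $\psi$ be linear, with $\psi(y^0)\ge0\ge\psi(y^1)$. In polynomial time one can find $x$ on the segment $[x^0,x^1]$ and a best response $y$ to it with $\psi(y)=0$.*

*Proof.* Bisect the segment, maintaining vertex best responses with these signs at its ends. Stop when at most one breakpoint remains. Both vertices are then best responses to a common $x$, and a convex combination of them has $\psi=0$. ∎

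**Lemma 9.** *An NE can be computed in polynomial time if (a) $\mathrm{rank}(A)\le1$, or (b) $\mathrm{rank}(A)=2$ and $Ay\ne0$ for all $y\in Y$.*

*Proof.* (a) Write $A=\alpha\beta^T$. Let $x^0$ minimize and $x^1$ maximize $\alpha^Tx$, and let $y^0,y^1$ be vertex best responses. If $\beta^Ty^0\le0$ or $\beta^Ty^1\ge0$, the corresponding pair is an NE. Otherwise Lemma 8 gives a best response $y$ to some $x$ with $Ay=0$, and $(x,y)$ is an NE.

(b) Separate the planar convex set $AY$ from the origin by linear programming. This lets us write $Ay=\pi(y)g_0+\xi(y)g_1$, with $\pi,\xi$ linear and $\pi>0$ on $Y$. Put $\theta(y)=\xi(y)/\pi(y)$. The best responses to $y$ are the maximizers of $g_0+\theta(y)g_1$.

For a number $t$, let $x(t)$ be a vertex maximizing $g_0+tg_1$, and let $y(t)$ be a vertex best response to it. Start from an interval containing $\theta(Y)$. Bisect it, maintaining
$$\theta(y(t^-))\ge t^-,\qquad\theta(y(t^+))\le t^+ .$$
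Call a number *critical* if it is a breakpoint for $X$, or the value of $\theta$ at a vertex of $Y$. After polynomially many steps, $[t^-,t^+]$ contains at most one critical number.

Consider $\theta(y(t^-))$, $\theta(y(t^+))$, and the crossing point of the value functions of $x(t^-)$ and $x(t^+)$, if these functions differ. If one of these numbers lies in the interval, call it $t^*$. Otherwise put $t^*=t^-$.

Both $x(t^-)$ and $x(t^+)$ are optimal at $t^*$, and $\theta(y(t^-))\ge t^*\ge\theta(y(t^+))$. Apply Lemma 8 with $\psi=\xi-t^*\pi$. The resulting $y$ has $\theta(y)=t^*$, so the resulting $x$ is a best response to it. ∎

**Theorem 6.** *Fix $r_1,r_2\ge0$, and consider explicit bilinear games with $\mathrm{rank}(A)\le r_1$ and $\mathrm{rank}(B)\le r_2$. An exact NE can be computed in polynomial time if $\min(r_1,r_2)\le1$ or $\max(r_1,r_2)\le2$. Otherwise the problem is PPAD-hard, even when one player has three pure strategies.*

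*Proof.* The case $\min(r_1,r_2)\le1$ is Lemma 9(a), with the players exchanged if necessary.

Suppose both ranks are at most two. If some $y\in Y$ has $Ay=0$ and some $x\in X$ has $x^TB=0$, then $(x,y)$ is an NE. Both conditions are tested by linear programming. If either fails, Lemma 9 applies to one of the players.

For hardness, it suffices to treat $(r_1,r_2)=(2,3)$. Take a two-dimensional Sperner instance given by a circuit. Let $Y$ consist of the mixed strategies of Section 4.3 with $\nu(y)=0$. This is an explicit polytope of polynomial size, and it contains the honest strategies.

Use the payoffs $(a,b)$ from (1). The first player has three pure strategies, and the ranks are at most two and three. At an NE we have $\max_iw_i=\langle x,w\rangle$ and $\ell(p(x),y)=\ell^*(p(x))$. Lemma 7 gives $\mu(p(x),y)=0$, and Lemma 4 yields a Sperner solution. Hardness follows from Proposition 2(b). ∎

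## 6 Conclusion

In the oracle model, approximating an equilibrium of a game of fixed rank $k\ge2$ has complexity $\epsilon^{-(k-1)/2}$, up to factors polynomial in $\mathcal L$ and $\log(1/\epsilon)$. Requiring nearly optimal welfare raises the exponent to $k/2$, and under SETH the same is true for explicit bimatrix games. For exact equilibria over arbitrary polytopes, the tractable bounds on $\mathrm{rank}(A)$ and $\mathrm{rank}(B)$ are those of Theorem 6, unless PPAD can be solved in polynomial time.

Two questions remain open: *1)* whether the exponent $(k-1)/2$ for explicit games can be shown optimal under a more standard hypothesis, and *2)* whether the dependence on $k$ in Theorem 1 can be reduced to $2^{O(k)}$, as in Theorem 2.
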